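# A Trade-Off Between Rounds and Proximal Calls for Deterministic Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider minimizing a known strongly convex quadratic, with Hessian $H$, plus a convex function that is separable over $n$ vector components. Diagonally scaled Peaceman-Rachford splitting calls all $n$ proximal operators in every round. We bound how many of these calls a deterministic method can skip. If no component is decoupled in $H$ and the components have sufficiently high dimension, then reaching relative squared error $\epsilon$ with $N$ rounds and $W$ calls requires $NW\ge \Psi\log^2(1/(2\epsilon))/(16C^2)$. Here $\Psi$ is an optimally diagonally scaled ratio of trace to smallest eigenvalue, and $C$ is an explicit function of $H$ that tends to one as the coupling of every component grows. The method may choose components and metrics adaptively, and the constant 16 is sharp. For sufficiently large banded Toeplitz Hessians with condition parameter at least two, we give a matching method and determine all achievable pairs $(N,W)$ up to constants that depend only on the bandwidth. For such Hessians the two costs can be polynomially in conflict, and randomization removes the conflict.

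## I. INTRODUCTION

Problems of the form

$$\text{minimize}\quad f(x)+\sum_{i=1}^n g_i(x_i)\tag{1}$$

where $x_i\in\mathbf R^d$, $f$ is a strongly convex quadratic, and each $g_i$ is convex, appear in optimal control, smoothing, and distributed estimation. A splitting method for (1) alternates between linear algebra with $f$ and a round of proximal calls to the $g_i$. It therefore has two costs. The number of rounds counts linear solves or synchronizations, and the number of calls counts subproblems.

Giselsson and Boyd [1] showed that Peaceman-Rachford splitting contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round, where $\kappa$ is the condition number of $f$. They proposed to minimize $\kappa$ by diagonal scaling. The rate is tight for that iteration [2], [3]. It is extended to the case where both terms have curvature in [4], and the computation of the scaling is studied in [5]. The iteration calls every $g_i$ in every round. Randomized coordinate methods [6], [7], [8] can use far fewer calls, usually over more rounds.

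Lower bounds for general methods are known for each cost separately. Rounds are bounded in [9], under a span assumption. For finite sums with proximal oracles, Woodworth and Srebro [10] bound the number of calls and separate deterministic from randomized methods. In their smooth deterministic setting, the accelerated gradient method is optimal for both costs, so no trade-off arises. Bounds for block methods in span models are given in [6], [11]. These results concern worst cases over classes of couplings, whereas a preconditioner is designed for one given Hessian.

In this paper, we prove a lower bound on the *product* of the two costs. It holds for each given Hessian without decoupled components and for all deterministic methods, provided that $d$ is large. The bound is the value of the scaling problem in [1] with the largest eigenvalue replaced by the trace.

We also show that the trade-off is attained for banded Toeplitz Hessians. For a chain of integrators, for example, the number of calls per digit can be reduced from order $n\kappa^{1/2}$ to order $n\kappa^{1/4}$. In high dimension, a deterministic method that saves a factor in calls must lose the same factor in rounds, up to a constant. A randomized method need not.

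## II. PRELIMINARIES AND NOTATION

### A. Notation

The variable $x\in\mathbf R^{n\times d}$ has rows $x_i$. We write $\langle x,y\rangle=\operatorname{tr}(x^Ty)$ and $\|x\|_H^2=\langle x,Hx\rangle$. The vector of diagonal entries of a matrix $Z$ is $\operatorname{diag}(Z)$, and $\operatorname{Diag}(u_i)$ is the diagonal matrix with entries $u_i$. The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Logarithms are natural.

### B. Preliminaries

*Definition 1:* A *call* $(i,v,\Gamma)$, with $v\in\mathbf R^d$ and $\Gamma\in\mathbf R^{d\times d}$ positive definite, returns

$$\operatorname*{argmin}_y\ \left\{g_i(y)+\tfrac12\|y-v\|_\Gamma^2\right\}.$$

The choice $\Gamma=\gamma^{-1}I$ gives $\operatorname{prox}_{\gamma g_i}(v)$.

We handle general metrics with the following fact. Its proof is an argument of Knill, Laflamme, and Viola [12].

*Proposition 1:* Given $q\le n$ quadratic forms on a Euclidean space of dimension at least $(n+1)^3$, there is an $n$-dimensional subspace on which each form is a multiple of $\|\cdot\|^2$.

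*Proof.* Choose $(q+1)(n-1)+1$ orthonormal vectors that are also pairwise orthogonal for every form. This can be done one vector at a time, since each is subject to fewer than $(n+1)^3$ linear conditions. Associate with each vector $v$ the point in $\mathbf R^q$ given by the values of the forms at $v$.

Tverberg's theorem [13] states that $(q+1)(n-1)+1$ points in $\mathbf R^q$ can be divided into $n$ groups whose convex hulls share a point. Let $\lambda_v$ be the convex weights that represent this point in each group. The $n$ group sums $\sum_v\sqrt{\lambda_v}\,v$ span the required subspace. $\square$

## III. PROBLEM FORMULATION

We study (1) under the following assumption.

*Assumption 1:*

- (i) $f(x)=\frac12\|x\|_H^2-\langle b,x\rangle$, with $H\in\mathbf R^{n\times n}$ positive definite.
- (ii) Every row of $H$ has a nonzero off-diagonal entry.
- (iii) Each $g_i$ is proper, closed, and convex.

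A component that violates (ii) is an independent problem, which one call solves. We denote the solution of (1) by $x^\star$.

*Definition 2:* An *$(N,W)$-method* is a deterministic procedure that knows $H$ and $b$ and works in $N$ rounds. In round $t$ it selects a set $S_t\subseteq\{1,\dots,n\}$ and one call for each $i\in S_t$, and then receives the answers. The sets satisfy $\sum_t|S_t|\le W$. Finally, it outputs a point $\hat x$. All choices may depend arbitrarily on the answers from earlier rounds.

*Definition 3:* The pair $(N,W)$ is *$\epsilon$-achievable* for $H$ if, for every $d$, some $(N,W)$-method guarantees

$$\|\hat x-x^\star\|_H^2\le\epsilon\|x^\star\|_H^2$$

for all $b$ and all $g_1,\dots,g_n$.

The model covers Douglas-Rachford splitting with any relaxation and any fixed or adaptive diagonal scaling. It also covers momentum, and cyclic or greedy selection of components based on earlier answers. Operations with $f$ are free.

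*Remark 1:* Let

$$\kappa^\star=\min_D\frac{\lambda_{\max}(DHD)}{\lambda_{\min}(DHD)}\tag{2}$$

where $D$ is positive and diagonal. Run Peaceman-Rachford splitting in the optimally scaled variables, with the step size $\gamma$ of [1], from $x^0=0$. In these variables its state satisfies $z^k-z^\star=(I+\gamma H)(x^k-x^\star)$. Moreover, $(1+\gamma\lambda)^2/(\gamma\lambda)\in[4,4\sqrt{\kappa^\star}]$ for every eigenvalue $\lambda$. The contraction in [1, Proposition 6] thus gives

$$\|x^N-x^\star\|_H^2\le\sqrt{\kappa^\star}\,e^{-4N/\sqrt{\kappa^\star}}\,\|x^\star\|_H^2.$$

Since $W=nN$, this method achieves

$$NW\le\frac{n\kappa^\star+o(1)}{16}\,\log^2\frac1\epsilon\qquad(\epsilon\to0).\tag{3}$$

## IV. THE LOWER BOUND

Replacing the largest eigenvalue in (2) by the trace, we define

$$\psi(H)=\min_D\frac{\operatorname{tr}(DHD)}{\lambda_{\min}(DHD)},\qquad \Psi=\max\{\psi(H),\psi(H^{-1})\}.$$

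With $v_i=D_{ii}^2$, the number $\psi(H)$ is the minimum of $\sum_iH_{ii}v_i$ subject to $\operatorname{Diag}(v_i)\succeq H^{-1}$. This semidefinite program and its dual are strictly feasible, so

$$\psi(H)=\max\{\langle H^{-1},Y\rangle \mid Y\succeq0,\ Y_{ii}=H_{ii}\text{ for all }i\}.\tag{4}$$

We also define

$$\tau_i=\sqrt{H_{ii}(H^{-1})_{ii}},\qquad \tau=\min_i\tau_i,\qquad C=(\tau+\tau^{-1})\operatorname{artanh}(\tau^{-1}).$$

The Cauchy-Schwarz inequality gives $\tau_i\ge1$, with equality only if $e_i$ is an eigenvector of $H$. Hence $\tau>1$ under Assumption 1. We have $C<1.4$ when $\tau\ge2$, and $C\to1$ as $\tau\to\infty$. As $\tau\to1$, $C$ grows like $\log(1/(\tau-1))$. Both $\Psi$ and $C$ are invariant under diagonal scaling and under inversion of $H$.

The following is our main result.

*Proposition 2:* Suppose that $H$ satisfies Assumption 1 and that

$$d\ge (n+1)^3+n(N+2)(W+1).\tag{5}$$

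For every $(N,W)$-method, there is an instance of (1), in which $x^\star\neq0$ and each $g_i$ is the indicator function of a linear subspace, such that

$$\|\hat x-x^\star\|_H^2\ \ge\ \frac12\exp\left(-4C\sqrt{\frac{NW}{\Psi}}\right)\|x^\star\|_H^2.\tag{6}$$

In particular, for $\epsilon<\frac12$, every $\epsilon$-achievable pair satisfies

$$NW\ \ge\ \frac{\Psi}{16C^2}\log^2\frac1{2\epsilon}.\tag{7}$$

### A. Construction of the instance

We use a resisting oracle [14] which, as in [10], reacts to the components that are called. It builds $x^\star$ from orthogonal pieces and exposes one piece per round. Its state is a vector $\mu\ge0$, where $\mu_i$ is the contribution of the unexposed pieces to $\langle x_i^\star,\nabla_if(x^\star)\rangle$.

A piece is described by the Gram matrix $Z$ of its rows. For $Z\succeq0$, let

$$q_i(Z)=\sqrt{Z_{ii}\,(HZH)_{ii}}.$$

*Definition 4:* A matrix $Z\succeq0$ is *admissible* for $(\mu,S)$ if $\mu^+=\mu-\operatorname{diag}(HZ)$ satisfies

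$$\mu^+\ge0,\qquad \mu_i+\mu_i^+\le q_i(Z)\quad\text{for all }i\in S.$$

The next proposition turns admissible matrices into an instance of (1).

*Proposition 3:* Let $\mu^0$ be a probability vector. Fix a rule that, given $\mu^{t-1}$ and $S_t$, selects an admissible $Z_t$ and sets $\mu^t=\mu^{t-1}-\operatorname{diag}(HZ_t)$. If (5) holds, then for every $(N,W)$-method there are $b$ and subspace indicators $g_i$ such that

$$\|x^\star\|_H^2=2,\qquad \|\hat x-x^\star\|_H^2\ge\mathbf 1^T\mu^N.$$

Here $\mu^N$ is generated by the sets that the method selects on this instance.

The proof is given in Appendix I.

It remains to keep $\mu^t$ large. We measure it by a geometric mean, so that a method gains little by concentrating its calls where $\mu^t$ is largest. For a probability vector $w$, let

$$G(\mu)=\prod_{i:\,w_i>0}(\mu_i/w_i)^{w_i}.$$

Then $G(w)=1$ and $G(\mu)\le\mathbf 1^T\mu$. Let $\Theta(S)$ be the set of vectors $\theta\ge0$ that vanish outside $S$ and satisfy

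$$\theta_i\le\frac{2}{\tau_i+\tau_i^{-1}},\qquad \operatorname{Diag}(\theta_i^2H_{ii})\preceq4H,\qquad \operatorname{Diag}\big(\theta_i^2(H^{-1})_{ii}\big)\preceq4H^{-1}.\tag{8}$$

*Proposition 4:* Suppose that $H$ satisfies Assumption 1. For every $S$ and every $\mu\ge0$ with $G(\mu)>0$, there is an admissible $Z$ such that

$$G(\mu^+)\ \ge\ \exp\Big(-2C\max_{\theta\in\Theta(S)}w^T\theta\Big)\,G(\mu).$$

The proof is given in Appendix II. The main result now follows from a choice of $w$.

*Proof of Proposition 2.* Start from $\mu^0=w$ and select $Z_t$ by Proposition 4. Proposition 3 gives an instance with

$$\frac{\|\hat x-x^\star\|_H^2}{\|x^\star\|_H^2}\ \ge\ \frac12\exp\Big(-2C\sum_{t=1}^N\max_{\theta\in\Theta(S_t)}w^T\theta\Big).\tag{9}$$

Since (8) is symmetric in $H$ and $H^{-1}$, we may assume that $\Psi=\psi(H)$. Let $Y$ solve (4), and set $X=H^{-1}YH^{-1}/\Psi^2$. Then $\langle H,X\rangle=1/\Psi$. The Cauchy-Schwarz inequality for the form $Y$ gives

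$$(H^{-1}Y)_{ii}\le\Psi\sqrt{X_{ii}H_{ii}}.$$

Summing over $i$ shows that $\sum_i\sqrt{X_{ii}H_{ii}}\ge1$. We can therefore choose a probability vector $w$ with $w_i^2\le X_{ii}H_{ii}$. For $\theta\in\Theta(S)$,

$$(w^T\theta)^2\le|S|\sum_i\theta_i^2H_{ii}X_{ii}\le4|S|\langle H,X\rangle=\frac{4|S|}{\Psi}.$$

Inserting this in (9) and using $\sum_t\sqrt{|S_t|}\le\sqrt{NW}$ gives (6). $\square$

*Remark 2:* The choice $w_i=\tau_i/\sum_j\tau_j$ gives $w^T\theta\le2|S|/\sum_j\tau_j$, by the first condition in (8). So (9) also shows that every $\epsilon$-achievable pair satisfies

$$W\ge\frac{\sum_i\tau_i}{4C}\log\frac1{2\epsilon}.\tag{10}$$

We use this auxiliary bound only to locate the end of the trade-off in Section VI.

### B. Comparison with diagonal scaling

By (3) and (7), as $\epsilon\to0$, no deterministic dimension-free guarantee improves the product in (3) by more than the factor $C^2n\kappa^\star/\Psi$.

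Suppose that $H$ is a periodic convolution, on a grid of any dimension, with $s$ nonzero entries per row. Let $\phi$ be a Fourier eigenvector for $\lambda_{\min}(H)$, with entries of modulus one. Taking $Y=H_{11}\operatorname{Re}(\phi\phi^*)$ in (4) gives

$$\Psi\ge nH_{11}/\lambda_{\min}(H).$$

Since $\lambda_{\max}(H)\le sH_{11}$, the possible improvement is at most $C^2s$.

*Remark 3:* The constant 16 in (7) cannot be reduced. Let $H=I-(1-\kappa^{-1})\mathbf 1\mathbf 1^T/n$. Then $\kappa^\star\le\kappa$, and the preceding bound gives $\Psi\ge(n-1)\kappa$. For fixed $n$, we have $\tau\to\infty$ and $C\to1$ as $\kappa\to\infty$. The factor between (3) and (7) is then at most $n/(n-1)+o(1)$, and $n$ is arbitrary.

## V. ADMM

The alternating direction method of multipliers (ADMM) applies to

$$\text{minimize}\quad\tfrac12\|z\|_P^2-\langle c,z\rangle+\sum_{i=1}^ng_i\big((Az)_i\big)\tag{11}$$

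where $z\in\mathbf R^{p\times d}$, $P$ is positive definite, and $A\in\mathbf R^{n\times p}$ has full row rank. For this problem, the preconditioner in [1] minimizes the condition number of $Q=AP^{-1}A^T$. The same matrix determines the lower bound.

*Corollary 1:* Suppose that every row of $Q$ has a nonzero off-diagonal entry. Then Proposition 2 holds for (11), with errors measured in $\|\cdot\|_P$ and with $\Psi$ and $C$ computed from $Q$.

*Proof.* Take $c=A^Tb$. Minimizing over $z$ subject to $Az=x$ reduces (11) to (1) with $H=Q^{-1}$. Further,

$$\|z^\star\|_P=\|x^\star\|_H,\qquad \|\hat z-z^\star\|_P\ge\|A\hat z-x^\star\|_H.$$

Apply Proposition 2 to the output $A\hat z$, and recall that $\Psi$ and $C$ are invariant under inversion. $\square$

## VI. ATTAINING THE BOUND

We first give a deterministic method that calls only some of the components in each round. We then show that it matches the lower bound for banded Toeplitz Hessians, and that the bound fails for randomized methods. The methods in this section work for every $d\ge1$.

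### A. A sweeping method

Let $S_1,\dots,S_m$ partition $\{1,\dots,n\}$, as in multicolor relaxation [15]. Let $J_t$ be the diagonal zero-one matrix that selects $S_1\cup\dots\cup S_t$, with $J_0=0$. Suppose that $H\preceq LI$ and that, for all $t$ and all $u\in\mathbf R^n$,

$$\sum_{i\in S_t}u_i^2\le K\|u\|_H^2,\qquad\|J_tu\|_H\le\alpha\|u\|_H,\tag{12}$$

where $\alpha\ge\max\{1,\sqrt{KL}\}$. Set

$$\gamma=\sqrt{K/L},\qquad\delta=\frac1{2\alpha},\qquad M_t=(I+\delta J_t)H+H(I+\delta J_t).$$

One *sweep* performs the following round for $t=1,\dots,m$:

$$\begin{aligned}
r_i&=\begin{cases}x_i-\operatorname{prox}_{\gamma g_i}\big(x_i-\gamma\nabla_if(x)\big),&i\in S_t,\\0,&i\notin S_t,\end{cases}\\
x&\leftarrow x-\delta M_t^{-1}(H+\gamma^{-1}I)r.
\end{aligned}$$

A sweep uses $m$ rounds and $n$ calls. The matrices $M_t$ are diagonal Lyapunov forms [16] of $H$. They have the sparsity pattern of $H$ and can be factored offline.

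*Proposition 5:* Under Assumption 1 and (12), each $M_t$ is positive definite, and one sweep multiplies $\|x-x^\star\|_H^2$ by at most $1/(1+\delta)$.

*Proof.* By (12),

$$u^TM_tu=2\|u\|_H^2+2\delta\langle J_tu,Hu\rangle\ge\|u\|_H^2,$$

so $M_t\succeq H$. Let $a=x-x^\star$ before round $t$, and let $v=\delta(H+\gamma^{-1}I)r$. For $i\in S_t$, we have

$$r_i/\gamma-\nabla_if(x)\in\partial g_i(x_i-r_i),\qquad -\nabla_if(x^\star)\in\partial g_i(x_i^\star).$$

Monotonicity gives $\langle a_i-r_i,\ r_i/\gamma-(Ha)_i\rangle\ge0$. Hence

$$\tfrac12\|a\|_{M_t}^2-\tfrac12\|a\|_{M_{t-1}}^2=\delta\sum_{i\in S_t}\langle a_i,(Ha)_i\rangle\le\langle v,a\rangle-\frac\delta\gamma\|r\|^2.$$

The new error $a^+=a-M_t^{-1}v$ therefore satisfies

$$\tfrac12\|a^+\|_{M_t}^2\le\tfrac12\|a\|_{M_{t-1}}^2-\frac\delta\gamma\|r\|^2+\tfrac12\|v\|_{H^{-1}}^2.$$

Since $r$ is supported on $S_t$, the first inequality in (12) implies $\|r\|_{H^{-1}}^2\le K\|r\|^2$. Thus

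$$\tfrac12\|v\|_{H^{-1}}^2\le\frac{\delta^2}2\Big(L+\frac2\gamma+\frac K{\gamma^2}\Big)\|r\|^2=\frac{\delta^2}\gamma(1+\sqrt{KL})\|r\|^2\le\frac\delta\gamma\|r\|^2.$$

We conclude that $\|a^+\|_{M_t}\le\|a\|_{M_{t-1}}$. The result follows from $M_0=2H$ and $M_m=2(1+\delta)H$. $\square$

### B. Banded Toeplitz Hessians

Time-invariant quadratic costs on a trajectory and its finite differences give Hessians of the following type.

*Assumption 2:*

- (i) $H_{ij}=h_{i-j}$, where $h_{-k}=h_k$ and $h_k=0$ for $|k|>\beta$.
- (ii) The symbol $h(\omega)=\sum_kh_k\cos k\omega$ has minimum $\sigma>0$ and maximum $L$, and $\kappa=L/\sigma\ge2$.
- (iii) $n\ge\pi\beta^{3/2}\sqrt\kappa$.

Define

$$\eta=\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{h(\omega)},\qquad\bar\tau=\sqrt{L\eta}\in[1,\sqrt\kappa].$$

*Proposition 6:* Suppose that Assumption 2 holds and that $\epsilon\le\frac14$. Let

$$\Phi(N,W)=\min\left\{\frac N{\sqrt\kappa},\ \ \sqrt{\frac{NW}{n\kappa}},\ \ \frac W{n\bar\tau}\right\}.$$

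There are constants $c_1,c_2>0$, depending only on $\beta$, such that:

- (i) If $(N,W)$ is $\epsilon$-achievable, then $\Phi(N,W)\ge c_1\log(1/\epsilon)$.
- (ii) If $\Phi(N,W)\ge c_2\log(1/\epsilon)$, then $(N,W)$ is $\epsilon$-achievable by the sweeping method, with the residue classes modulo a suitable $m$ as the partition.

The proof is given in Appendix III.

### C. Loss of determinism

The middle term of $\Phi$ is absent for randomized methods. To show this, we use the mini-batch Katyusha method of Allen-Zhu [17, Section 5], whose guarantee is as follows.

Let $F=F_0+\frac1n\sum_{i=1}^nF_i$, where $F_0$ is 1-strongly convex with a known proximal operator. Suppose that each $F_i$ is convex and $L_1$-smooth, and that their average is $L_2$-smooth. For any batch size $q\le n$, the method reduces the expected objective gap by a factor $\zeta$ using

$$O\big((n+q\sqrt{L_2}+\sqrt{nL_1})\log(1/\zeta)\big)$$

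component gradients. These are evaluated in batches of size $q$ and in full passes.

*Proposition 7:* Under Assumption 2 and for $\epsilon\le\frac14$, a randomized method attains $\mathbf E\|\hat x-x^\star\|_H^2\le\epsilon\|x^\star\|_H^2$ with $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds and $O(n\bar\tau\log(\kappa/\epsilon))$ calls.

*Proof.* Let $B=(H^{-1}-L^{-1}I)^{1/2}$ and $c=H^{-1}b$. Up to a constant,

$$f(x)=\min_\xi\left\{\tfrac12\|\xi\|^2+\tfrac L2\|x-c-B\xi\|^2\right\},$$

with minimizer $\xi=BH(x-c)$. Minimizing first over $x$ turns (1) into the minimization of

$$F(\xi)=\tfrac12\|\xi\|^2+\sum_i\tilde g_i\big(c_i+(B\xi)_i\big),\qquad\tilde g_i(v)=\min_y\left\{g_i(y)+\tfrac L2\|y-v\|^2\right\}.$$

Each $\tilde g_i$ is $L$-smooth, and its gradient costs one call. Appendix III shows that $(H^{-1})_{ii}\le\eta$, so we can take $L_1=n\bar\tau^2$ and $L_2=\kappa$. With $q=\lceil n\bar\tau/\sqrt\kappa\rceil$, the method uses $O(n\bar\tau\log(1/\zeta))$ calls in $O(\sqrt\kappa\log(1/\zeta))$ rounds.

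Start from $\xi^0=-Bb$. Then $\|\xi^0-\xi^\star\|=\|BHx^\star\|\le\|x^\star\|_H$, so the initial gap is at most $\kappa\|x^\star\|_H^2$. From the final $\xi$, output $\hat x_i=\operatorname{prox}_{g_i/L}(c_i+(B\xi)_i)$. By nonexpansiveness,

$$\|\hat x-x^\star\|_H^2\le\kappa\|\xi-\xi^\star\|^2\le2\kappa\big(F(\xi)-F(\xi^\star)\big).$$

It suffices to take $\zeta=\epsilon/(2\kappa^2)$. $\square$

## VII. EXAMPLE

Consider steering the integrator $x_{i+1}=x_i+u_i$ along a reference $\bar x$, with a convex constraint on each state:

$$\begin{aligned}
&\text{minimize}&&\frac12\sum_{i=0}^n\|x_{i+1}-x_i\|^2+\frac\sigma2\sum_{i=1}^n\|x_i-\bar x_i\|^2\\
&\text{subject to}&&x_i\in\mathcal X_i\ \ (1\le i\le n),\qquad x_0=x_{n+1}=0.
\end{aligned}$$

A call is a projection onto one set $\mathcal X_i$. The symbol is $h(\omega)=\sigma+2-2\cos\omega$, which gives

$$\kappa=1+4/\sigma,\qquad \eta=1/\sqrt{\sigma(\sigma+4)},\qquad \bar\tau=\kappa^{1/4}.$$

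Let $\sigma\le1$, $n\ge\pi\sqrt\kappa$, and $\epsilon\le1/\kappa$. The guarantees are as follows, with constants and the factor $\log(1/\epsilon)$ omitted.

| Method | Rounds | Calls | Product |
|---|---|---|---|
| Scaled Peaceman-Rachford [1] | $\kappa^{1/2}$ | $n\kappa^{1/2}$ | $n\kappa$ |
| Sweeping, $1\le m\le\sqrt\kappa$ | $(m\kappa)^{1/2}$ | $n(\kappa/m)^{1/2}$ | $n\kappa$ |
| Sweeping, $m=\lfloor\sqrt\kappa\rfloor$ | $\kappa^{3/4}$ | $n\kappa^{1/4}$ | $n\kappa$ |
| Randomized, Proposition 7 | $\kappa^{1/2}$ | $n\kappa^{1/4}$ | $n\kappa^{3/4}$ |

By Proposition 6, the second row is the whole efficient frontier of deterministic dimension-free guarantees, up to constants. The method of [1] is one endpoint. It makes a factor $\kappa^{1/4}$ more projections than necessary, but in high dimension every deterministic method with the same order of rounds must do so too.

## VIII. CONCLUSIONS

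For deterministic methods and high-dimensional components, we have bounded the product of rounds and proximal calls from below by a diagonal scaling problem for the trace. The leading constant is sharp. For banded Toeplitz Hessians that satisfy Assumption 2, a sweeping method attains the entire trade-off up to constants, and a randomized method avoids it.

The lower bound does not cover scalar components, and we do not claim that it is attained for every Hessian. The achievable region for a general Hessian is not determined here.

## APPENDIX I
## PROOF OF PROPOSITION 3

*Proof.* We construct mutually orthogonal $n$-dimensional subspaces $E_0,\dots,E_{N+1}$ of $\mathbf R^d$, and matrices $x^t$ whose rows lie in $E_t$ and have Gram matrix $Z_t$. For such a matrix,

$$\langle x_i^t,(Hx^t)_i\rangle=(HZ_t)_{ii},\qquad\|x_i^t\|\,\|(Hx^t)_i\|=q_i(Z_t).$$

**Initialization.** Take any $E_0$, and let $Z_0=\operatorname{Diag}(\mu_i^0/H_{ii})$ and $b=2Hx^0$. Put $s^0=-Hx^0$, and $s^t=Hx^t$ for $t\ge1$. The recursion for $\mu^t$ gives

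$$\sum_{k=0}^t\langle x_i^k,s_i^k\rangle=-\mu_i^t,\qquad0\le t\le N.\tag{13}$$

**Round $t$.** After the method has announced its calls, choose $E_t$ with the following properties.

- (a) $E_t$ is orthogonal to $E_k$ for all $k<t$. For every call $(i,v,\Gamma)$ announced so far, it is also orthogonal to $\Gamma v$ and to $\Gamma E_k$ for all $k<t$.
- (b) For every call of round $t$, the form $\|\cdot\|_\Gamma^2$ is a multiple of $\|\cdot\|^2$ on $E_t$.

For $t\le N+1$, property (a) imposes at most $n(N+1)(W+1)+W$ linear conditions. By (5), they leave a space of dimension at least $(n+1)^3$. Proposition 1 then provides (b).

Take $Z_t$ from the rule and choose $x^t$ accordingly. Let $i\in S_t$. As $p$ ranges over the unit sphere of $E_t$, which has dimension $n\ge2$, the product $\langle x_i^t,p\rangle\langle p,s_i^t\rangle$ takes all values between the two numbers

$$\tfrac12\big(\langle x_i^t,s_i^t\rangle\pm\|x_i^t\|\|s_i^t\|\big)=\tfrac12\big(\mu_i^{t-1}-\mu_i^t\pm q_i(Z_t)\big).$$

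By admissibility, $\mu_i^{t-1}$ lies in this interval. Choose a unit vector $p_i^t$ for which the product equals $\mu_i^{t-1}$, and define

$$y_i^t=\sum_{k<t}x_i^k+\langle x_i^t,p_i^t\rangle p_i^t,\qquad V_i^t=\operatorname{span}\{y_i^k\mid k\le t,\ i\in S_k\}.$$

Answer the call $(i,v,\Gamma)$ by the projection of $v$ onto $V_i^t$ in the norm $\|\cdot\|_\Gamma$.

**Completion.** After the method has output $\hat x$, choose $E_{N+1}$ to satisfy (a) and to be orthogonal to the rows of $\hat x$. Let $Z_{N+1}=\operatorname{Diag}(\mu_i^N/H_{ii})$, and define

$$x^\star=\sum_{t=0}^{N+1}x^t,\qquad V_i=\operatorname{span}\big(\{x_i^\star\}\cup\{y_i^t\mid i\in S_t\}\big).$$

Let $g_i$ be the indicator function of $V_i$.

**Optimality.** The gradient of $f$ at $x^\star$ is $s=\sum_ts^t$. By (13),

$$\langle x_i^\star,s_i\rangle=-\mu_i^N+\mu_i^N=0,\qquad\langle y_i^t,s_i\rangle=-\mu_i^{t-1}+\mu_i^{t-1}=0.$$

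Thus $x_i^\star\in V_i$ and $s_i\perp V_i$ for every $i$, so $x^\star$ solves (1).

**Consistency.** Consider a call $(i,v,\Gamma)$ in round $t$, with answer $y$. Define

$$U=E_0+\dots+E_{t-1}+\operatorname{span}\{p_i^t\},\qquad U'=\big(E_t\cap\{p_i^t\}^\perp\big)+E_{t+1}+\dots+E_{N+1}.$$

We have $y\in V_i^t\subseteq U$. The vector $x_i^\star-y_i^t$ and all vectors $y_i^k-y_i^t$ with $k>t$ lie in $U'$. Hence $V_i\subseteq V_i^t+U'$.

By (a) and (b), $U'$ is orthogonal to $\Gamma v$ and to $\Gamma U$, and therefore to $\Gamma(v-y)$. The latter vector is also orthogonal to $V_i^t$, by the definition of $y$. So it is orthogonal to $V_i$, and $y$ is the correct answer for $g_i$. Since the method is deterministic, its run on the completed instance is the one that we simulated.

**Error.** The squared $H$-norm is additive over matrices whose rows lie in orthogonal subspaces. Therefore

$$\|x^\star\|_H^2=\sum_{t=0}^{N+1}\operatorname{tr}(HZ_t)=1+(1-\mathbf 1^T\mu^N)+\mathbf 1^T\mu^N=2,$$

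and $\|\hat x-x^\star\|_H^2\ge\|x^{N+1}\|_H^2=\mathbf 1^T\mu^N$. $\square$

## APPENDIX II
## PROOF OF PROPOSITION 4

*Proof.* Let $c>0$ be the claimed lower bound on $G(\mu^+)$. Define the subset of $\mathbf R^n\times\mathbf R^S$

$$\mathcal K=\big\{(\operatorname{diag}(HZ)+\nu,\ v)\ \big|\ Z\succeq0,\ \nu\ge0,\ G(\nu)\ge c,\ v_i\le q_i(Z)-\nu_i\text{ for }i\in S\big\}.$$

The proposition asserts that $(\mu,\mu_S)\in\mathcal K$. The set is nonempty, and it is convex because $G$ and the $q_i$ are concave. It is also closed. Indeed, the first $n$ coordinates sum to $\operatorname{tr}(HZ)+\mathbf 1^T\nu$, so $Z$ and $\nu$ stay bounded along any convergent sequence in $\mathcal K$.

Suppose that $(\mu,\mu_S)\notin\mathcal K$. Separate the point strictly from $\mathcal K$ by a linear functional $(a,-\lambda)$ that is larger on $\mathcal K$. Since $v$ can be decreased without bound, $\lambda\ge0$. Extend $\lambda$ by zero outside $S$. Homogeneity in $Z$ gives

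$$\sum_ia_i(HZ)_{ii}\ge\sum_i\lambda_iq_i(Z)\qquad\text{for all }Z\succeq0,\tag{14}$$

and the choice $Z=0$ gives

$$\inf\{(a+\lambda)^T\nu\mid\nu\ge0,\ G(\nu)\ge c\}>(a-\lambda)^T\mu.\tag{15}$$

We show that the ratios $\lambda_i/a_i$ satisfy (8). First, apply (14) to

$$Z=\frac{e_ie_i^T}{H_{ii}}+\frac{H^{-1}e_ie_i^TH^{-1}}{(H^{-1})_{ii}}.$$

Here $\operatorname{diag}(HZ)=2e_i$ and $q_i(Z)=\tau_i+\tau_i^{-1}$, so

$$2a_i\ge\lambda_i(\tau_i+\tau_i^{-1})\ge0.$$

Adding a small positive multiple of $\mathbf 1$ to $a$ preserves this inequality, (14), and (15). We may thus assume that $a>0$. Then $\theta_i=\lambda_i/a_i$ satisfies the first condition in (8).

Next, fix $u\in\mathbf R^n$, and let $Z=Z'+Z''$ with

$$Z'_{ij}=\frac{2u_iu_j}{a_i+a_j},\qquad Z''=\operatorname{Diag}\Big(\frac{\theta_i^2u_i^2}{4a_i}\Big).$$

The Cauchy-type matrix $Z'$ is positive semidefinite, by the classical formula $(a_i+a_j)^{-1}=\int_0^\infty e^{-ta_i}e^{-ta_j}dt$. Symmetry of $H$ gives $\sum_ia_i(HZ')_{ii}=u^THu$.

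Put $T=\sum_i\theta_i^2H_{ii}u_i^2$. The left side of (14) is then $u^THu+T/4$. Moreover,

$$Z_{ii}\ge\frac{u_i^2}{a_i},\qquad(HZH)_{ii}\ge(HZ''H)_{ii}\ge\frac{H_{ii}^2\theta_i^2u_i^2}{4a_i},$$

so the right side of (14) is at least $T/2$. Hence $T\le4u^THu$, which is the second condition in (8).

The substitution $Z\mapsto H^{-1}ZH^{-1}$ transforms (14) into the same inequality with $H^{-1}$ in place of $H$. This gives the third condition. Thus $\theta\in\Theta(S)$.

Finally, let $\Pi=\prod_i(a_i+\lambda_i)^{w_i}$ and $\nu_i=c\,w_i\Pi/(a_i+\lambda_i)$. Then $G(\nu)=c$. By (15) and the weighted arithmetic-geometric mean inequality,

$$c\,\Pi>(a-\lambda)^T\mu\ge G(\mu)\prod_i(a_i-\lambda_i)^{w_i}.$$

Equivalently,

$$c>G(\mu)\exp\Big(-2\sum_iw_i\operatorname{artanh}\theta_i\Big).$$

The function $\operatorname{artanh}(t)/t$ is increasing on $(0,1)$ and equals $C$ at $t=2/(\tau+\tau^{-1})$. So $\operatorname{artanh}\theta_i\le C\theta_i$, and $c>G(\mu)e^{-2Cw^T\theta}$. This contradicts the definition of $c$. $\square$

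## APPENDIX III
## PROOF OF PROPOSITION 6

*Proof.* Write $\ell=\log(1/\epsilon)$. Positivity of $h$ gives $|h_k|\le h_0\le L\le3\beta h_0$, and Parseval's identity gives $\sigma I\preceq H\preceq LI$.

**Part (i).** We bound $C$, $\Psi$, and $\sum_i\tau_i$ in turn.

Since $\kappa\ge2$,

$$h_0/2\le L-\sigma\le4\beta\max_{k\ge1}|h_k|.$$

Hence $|h_k|\ge h_0/(8\beta)$ for some $1\le k\le\beta$. Because $n\ge2\beta$, every index $i$ has a neighbor at distance $k$. The corresponding $2\times2$ principal submatrix shows that $\tau_i^2\ge(1-1/(64\beta^2))^{-1}$. Thus Assumption 1(ii) holds, and $C$ is bounded in terms of $\beta$.

For the other two estimates we use a standard cutoff. Let $t_j=\sin(\pi j/(n+1))$ for $1\le j\le n$, and $t_j=0$ for all other integers $j$. With $\varrho=\pi/(n+1)$,

$$\sum_jt_j\ge\|t\|^2=\frac{n+1}2,\qquad|t_{j+k}-t_j|\le|k|\varrho,\qquad\sum_j(t_{j+k}-t_j)^2\le k^2\varrho^2\|t\|^2.$$

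Assumption 2(iii) gives

$$\tfrac12\varrho^2\sum_kk^2|h_k|\le\varrho^2\beta^3h_0\le\sigma.\tag{16}$$

Let $\omega_0$ minimize $h$, and set $\phi_j=\exp(\sqrt{-1}\,j\omega_0)$ and $u_j=t_j\phi_j$. By (16),

$$u^*Hu=\sigma\|t\|^2-\tfrac12\sum_kh_k\cos(k\omega_0)\sum_j(t_{j+k}-t_j)^2\le2\sigma\|t\|^2.$$

Taking $Y=h_0\operatorname{Re}(\phi\phi^*)$ in (4), we obtain

$$\Psi\ge h_0\,\phi^*H^{-1}\phi\ge h_0\frac{|u^*\phi|^2}{u^*Hu}\ge\frac{nh_0}{4\sigma}\ge\frac{n\kappa}{12\beta}.\tag{17}$$

Next, fix $i$, and let $v\in\ell^2(\mathbf Z)$ solve $\sum_kh_{j-k}v_k=(e_i)_j$ for all integers $j$. Fourier transformation gives $v_i=\eta$ and $\|v\|^2\le\eta/\sigma$. For $u_j=t_jv_j$, (16) gives

$$u^THu=t_i^2\eta-\tfrac12\sum_{j,k}h_{j-k}(t_j-t_k)^2v_jv_k\le\eta+\sigma\|v\|^2\le2\eta.$$

Therefore $(H^{-1})_{ii}\ge u_i^2/(u^THu)\ge t_i^2\eta/2$, and

$$\sum_i\tau_i\ge\frac n2\sqrt{\frac{h_0\eta}2}\ge\frac{n\bar\tau}{2\sqrt{6\beta}}.\tag{18}$$

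Since $\log(1/(2\epsilon))\ge\ell/2$, (7) and (17) bound the second term of $\Phi$ from below. Likewise, (10) and (18) bound the third. An $(N,W)$-method is also an $(N,nN)$-method, so the bound for the second term gives the bound for the first.

**Part (ii).** Let $S_t=\{i\mid i\equiv t\pmod m\}$. Extend $u\in\mathbf R^n$ by zero, let $\hat u$ be its Fourier transform, and write $\omega_k=\omega+2\pi k/m$. The transform of the restriction of $u$ to $S_t$ is the average of $\hat u(\omega_1),\dots,\hat u(\omega_m)$, each multiplied by a number of modulus one. The Cauchy-Schwarz inequality and Parseval's identity give

$$\sum_{i\in S_t}u_i^2\le\Big(\max_\omega\frac1m\sum_{k=1}^m\frac1{h(\omega_k)}\Big)\|u\|_H^2.$$

The function $1/h$ has at most $2\beta$ monotone arcs on the circle, so its total variation is at most $2\beta/\sigma$. Comparing the sum with the integral, the first inequality in (12) holds with

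$$K=\eta+\frac{2\beta}{\sigma m}.$$

Letting $m\to\infty$ also proves $(H^{-1})_{ii}\le\eta$, which was used in Proposition 7.

Only indices within distance $\beta$ of a boundary of $S_1\cup\dots\cup S_t$ contribute to $\langle J_tu,H(I-J_t)u\rangle$. They lie in a union $\mathcal B$ of at most $4\beta$ residue classes. Hence

$$\|J_tu\|_H^2\le\|u\|_H^2-2\langle J_tu,H(I-J_t)u\rangle\le\|u\|_H^2+L\sum_{i\in\mathcal B}u_i^2\le(1+4\beta KL)\|u\|_H^2.$$

For $1\le m\le\kappa/\bar\tau^2$, we have $1\le KL\le3\beta\kappa/m$. So (12) holds with $\alpha=4\beta\sqrt{\kappa/m}$.

Start from $x=0$. Since $\log(1+\delta)\ge1/(3\alpha)$, Proposition 5 gives accuracy $\epsilon$ after $\lceil3\alpha\ell\rceil\le4\alpha\ell$ sweeps. These use at most

$$16\beta\sqrt{m\kappa}\,\ell\ \text{ rounds}\qquad\text{and}\qquad16\beta n\sqrt{\kappa/m}\,\ell\ \text{ calls}.$$

Let $c_2=23\beta$, and suppose that $\Phi(N,W)\ge c_2\ell$. Choose

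$$m=\left\lfloor\min\left\{\frac{N^2}{c_2^2\kappa\ell^2},\ \frac\kappa{\bar\tau^2}\right\}\right\rfloor\ge1.$$

The number of rounds is then at most $N$. Rounding down loses at most a factor two in $m$, and $16\sqrt2<23$. The number of calls is therefore at most

$$\max\left\{\frac{c_2^2n\kappa\ell^2}N,\ c_2n\bar\tau\ell\right\}\le W.\qquad\square$$
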